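# How Small a Model Does Any Efficient Regression Procedure Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The functions that a regression procedure learns at rate $n^{-\gamma}$ can be covered, at that accuracy, by $\exp(O(n^{1-\gamma}))$ functions. This result of Yang (2007) is an existence statement, and we prove an algorithmic version. Any procedure can be converted, as a black box, into one whose output has description size of the order of the area under the learning curve, plus a logarithmic term. The conversion has polynomial overhead, uses a constant multiple of the data, and preserves every rate down to $1/n$. Consequently, for $0<\gamma<1$, learning at rate $n^{-\gamma}$ in polynomial time is equivalent to fitting the data in polynomial time with a model of size $O(n^{1-\gamma})$. This order is optimal. Sparse linear approximation cannot replace the construction, because its dictionary may have to be exponentially large.

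## 1 Introduction

A model that fits the data and has a short description predicts well. Versions of this principle include Occam's razor (Blumer et al. (1987)), sample compression (Littlestone and Warmuth (1986)) and complexity regularization (Barron (1991)). In regression, a model of size $n^{1-\gamma}$ whose residual sum of squares exceeds that of the true function by $O(n^{1-\gamma})$ has risk $O(n^{-\gamma})$.

Yang (2007) proved a converse for arbitrary procedures. The set of functions at which a procedure has risk at most $b_i^2$ for every sample size $i$ has metric entropy $O(1+\sum_{i<n}b_i^2)$ at scale $3b_n$. He deduced that sparse approximation with model averaging reproduces any rate $n^{-\gamma}$ with $\gamma<1$. The dictionary in that argument is a covering set of exponential size, with no efficient way to compute its members or search among them. Even when the original procedure is fast, its replacement need not be.

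This leaves open whether short descriptions account for what *efficient* procedures can do. Conceivably, some rates are reachable in polynomial time only with models much larger than the entropy requires. We show that this does not happen. Given any procedure, we construct in polynomial time a synthetic training set that has a short description and on which the procedure does as well, up to a constant, as on real data.

Efficient converses to Occam's razor are known in noise-free, distribution-free learning (Schapire (1990), Board and Pitt (1992), Hanneke, Kontorovich and Sadigurschi (2019)). David, Moran and Yehudayoff (2016) and Attias et al. (2024) give agnostic compression results. The general conversions in this literature that shrink the sample use boosting, and so need a learner that succeeds after the sample is reweighted. A procedure known to work only for one design distribution with independent noise offers no such guarantee.

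A second related subject is channel simulation. A draw from $P$ can be described with about $D(P\|Q)$ nats using shared draws from $Q$ (Harsha et al. (2010)), and Havasi, Peharz and Hernández-Lobato (2019) compress networks in this way. Finzi et al. (2026) use the area under a training curve as a heuristic for model size. They also describe requential coding, in which a model is transmitted through synthetic training data drawn from a teacher. We borrow that form of description. These methods need the density of $P$, which for us is the unknown object. Our main technical result replaces knowledge of $P$ by a sample from it.

Section 2 proves that result for general distributions. Section 3 applies it to an arbitrary regression procedure. Section 4 derives the equivalence between efficient learning and efficient compression and shows that the size is optimal. Section 5 shows that the exponential dictionary in Yang's theorem is unavoidable.

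## 2 Replacing a real sample by a synthetic one

Logarithms are natural, and $D(P\|Q)$ is the Kullback-Leibler divergence. For a binary string $c$, let $|c|$ be its number of bits times $\log 2$. A prefix-free set of strings satisfies $\sum_c e^{-|c|}\le1$.

Let $P$ and $Q$ be distributions on a space $\mathcal Z$, let $m=2^d$, and let $h:\mathcal Z^m\to[0,1]$ be a measurable score, with small values being good. An encoder observes an array
$$Z_{i,t},\qquad 1\le i\le m,\quad 1\le t\le s,$$
of independent draws from $P$. We call $(Z_{i,1},\dots,Z_{i,s})$ column $i$. The encoder can evaluate $h$ and knows nothing else about $h$ or $P$.

The encoder shares a *table* with a decoder. For every dyadic interval $I\subset\{1,\dots,m\}$, the table contains blocks $\xi_{I,1},\dots,\xi_{I,K}$ drawn from $Q^{|I|}$. All blocks are independent of each other and of the array.

A *code* is a binary tree obtained from $\{1,\dots,m\}$ by repeated halving, with a label at each leaf. There are two types of label.

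- An index $j\le K$ fills the positions in the leaf $I$ with $\xi_{I,j}$.
- If $I=\{i\}$, an index $t\le s$ may be used instead. It fills position $i$ with $Z_{i,t}$, and this observation is said to be *retained*.

A code thus determines a synthetic sample $\widetilde Z\in\mathcal Z^m$. We write the code as a prefix-free string $c$, using one bit per node for the tree, one bit per leaf for the type, and the integer code of Elias (1975) for the labels. For each $\theta>0$, that integer code gives $j$ length at most $(1+\theta)\log j+C_\theta$. Let $r$ be the number of retained observations.

THEOREM 1: *For every $0<\eta<1$ there are an integer $s$ and a constant $C$ with the following property. For every $m=2^d$ and $0<\epsilon<1$, there is a randomized encoder whose table size, running time and number of evaluations of $h$ are at most $C(2m/\epsilon)^C$, such that for all $P$, $Q$ and $h$,*
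$$Eh(\widetilde Z)\le\int h\,dP^m+\epsilon,\tag{1}$$
$$E|c|\le(1+\eta)\,mD(P\|Q)+C,\qquad Er\le\frac{\eta\,(mD(P\|Q)+1)}{\log(2m/\epsilon)}.\tag{2}$$

REMARKS:

1. A fixed code that retains nothing produces a sample from $Q^m$. Such codes of length at most $l$ therefore reach a set $B$ with probability at most $e^lQ^m(B)$. The typical set of $P$ has $Q^m$-measure $\exp(-(1+o(1))mD(P\|Q))$. So the leading term in (2) is the one required by exhaustive search over such codes.

2. The encoder is guided by simulated conditional expectations, as in Etesami, Mahloujifar and Mahmoody (2020). It reuses one array throughout and may overfit it. We bound the overfitting by the length of the code, in the spirit of Russo and Zou (2016), and then bound that length by a small multiple of the overfitting plus the divergence.

PROOF: Put $\Delta=mD(P\|Q)$. Integers $s\ge2$, $a\ge4$ and $T\ge2m/\epsilon$ will be chosen in that order, and $K=T^a$.

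*The encoder.* A *random block* on an interval is formed by picking one entry uniformly from each of its columns, independently. The encoder starts by visiting $\{1,\dots,m\}$. When it visits $I=\{p+1,\dots,q\}$, the first $p$ synthetic entries $\widetilde z^{\,p}$ have already been fixed, and it proceeds as follows.

1. Draw random blocks $S_1,\dots,S_T$ on $\{q+1,\dots,m\}$. For $w\in\mathcal Z^{|I|}$ define
$$v_I(w)=\frac1T\sum_{\tau=1}^Th(\widetilde z^{\,p},w,S_\tau),\qquad J_I(w)=\min\{j\le K:v_I(\xi_{I,j})\le v_I(w)\},$$
with $J_I(w)=K+1$ if there is no such $j$.

2. Draw random blocks $W_{I,1},\dots,W_{I,T}$ on $I$. If $|I|\ge2$ and $J_I(W_{I,\tau})=K+1$ for some $\tau$, split $I$. Process its left half completely, and then its right half.

3. If $I$ is not split, it is a leaf. Draw one more random block $W_I$ on $I$. If $|I|=1$ and $J_I(W_I)=K+1$, retain $W_I$. Otherwise use the table block with index $\min(J_I(W_I),K)$.

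There are fewer than $2m$ visits, each with at most $T(K+T+1)$ evaluations of $h$.

Regard the random picks for all intervals as made in advance, and let $\omega$ consist of these picks and the table. Whether $I$ is visited, and the prefix at that moment, do not depend on the part of $\omega$ belonging to $I$.

*The score.* For a given array, let $V_p(z^p)$ be the mean of $h(z^p,S)$ over a random block $S$ on $\{p+1,\dots,m\}$. Then $EV_0=\int h\,dP^m$, and
$$h(\widetilde Z)-V_0=\sum_{\text{leaves }\{p+1,\dots,q\}}\left[V_q(\widetilde z^{\,q})-V_p(\widetilde z^{\,p})\right].\tag{3}$$

Condition on the array and on the history up to a visit to $I$. Write $\bar v(w)=V_q(\widetilde z^{\,p},w)$, and let $e_I$ be the maximum of $|v_I-\bar v|$ over the $K+1$ blocks $\xi_{I,1},\dots,\xi_{I,K},W_I$. Hoeffding's lemma gives
$$Ee_I\le\sqrt{\log(2K+2)/(2T)}.$$
If $I$ becomes a leaf, its term in (3) is at most
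$$\bar v(W_I)-V_p(\widetilde z^{\,p})+2e_I+1\{|I|\ge2,\ J_I(W_I)=K+1\}.$$

The picks defining $W_I$ are independent of the decision to split. Hence the first difference has mean zero given that $I$ is a leaf. Given $J_I$, let $\beta$ be the probability that a random block $W$ on $I$ has $J_I(W)=K+1$. The probability that $I$ is a leaf and the indicator equals one is at most $\beta(1-\beta)^T\le1/T$. Summing over the intervals,
$$Eh(\widetilde Z)\le\int h\,dP^m+2m\left(\sqrt{\frac{2\log(2K+2)}T}+\frac1T\right).\tag{4}$$

*Counting.* For (2) we may assume $\Delta<\infty$. Put $\theta=\eta/8$ and $\alpha=1-\theta$. Since $\alpha>1/(1+2\theta)$, we can fix $s$ with
$$(s-1)\alpha-(1+\theta)\ge\frac s{1+2\theta}.\tag{5}$$
The constants $C_1,\dots,C_4$ below depend only on $\eta$, and not on $a$ or $T$.

Let $\nu$ be the number of nodes of the output tree, and let $U=\sum_{\text{leaves}}\log J_I(W_I)$. From the description of the code,
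$$|c|\le(1+\theta)U+C_1\nu,\qquad r\log K\le U.\tag{6}$$

Call a node a *twig* if both its children are leaves filled from the table. Twigs are disjoint intervals; let $H$ be their number. At most $H+r$ nodes have two leaves as children. Every internal node lies on the path from the root to one of them, and such a path has at most $d$ nodes. Thus
$$\nu\le1+2d(H+r).\tag{7}$$

For a visited $I$, let $\Lambda_I=\int J_I^\alpha\,dQ^{|I|}\ge1$. Given $v_I$, a fresh draw $w$ from $Q^{|I|}$ is exchangeable with the table blocks of $I$. The event $J_I(w)\ge j$ requires $v_I(w)$ to be the strict minimum of $j$ exchangeable values, so it has probability at most $1/j$. The conditional mean of $\Lambda_I$ is therefore at most $\int_0^1u^{-\alpha}du=1/\theta$. By Jensen's inequality,
$$E\sum_{I\text{ visited}}\log\Lambda_I\le\log(1/\theta)\,E\nu.\tag{8}$$

*Bounding the overfitting.* For a leaf $I$ and $1\le t<s$, obtain $W_I^{(t)}$ from $W_I$ by shifting the pick in every column cyclically by $t$. These $s-1$ blocks share no array entry with each other or with $W_I$. In particular, they contain no retained observation. Define
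$$\Sigma_1=\sum_{\text{leaves }I}\ \sum_{t=1}^{s-1}\log\frac{J_I(W_I^{(t)})^\alpha}{\Lambda_I},\qquad
\Sigma_2=\sum_{\text{twigs }I}\log\left(\frac1T\sum_{\tau=1}^T\frac{J_I(W_{I,\tau})^\alpha}{\Lambda_I}\right).$$
We claim that
$$E\Sigma_i\le E|c|+s\Delta,\qquad i=1,2.\tag{9}$$

To prove this, fix $\omega$, and let $E_Q$ denote expectation when the array is drawn from $Q$. Let $c_0$ be any code that can be output with this $\omega$. Define $\Sigma_i(c_0)$ for every array by using the tree of $c_0$ and computing each $J_I$ from the prefix that $c_0$ prescribes. It equals $\Sigma_i$ whenever the output is $c_0$.

Condition on the array entries that $c_0$ retains. Then $\exp\Sigma_i(c_0)$ is a product of factors indexed by disjoint intervals. For such an interval $I$, the function $J_I$ and the number $\Lambda_I$ depend only on columns to the right of $I$. The blocks at which $J_I$ is evaluated lie in the columns of $I$ and contain no retained entry. Each has law $Q^{|I|}$, and in $\Sigma_1$ they are independent. So the factor of $I$ has conditional mean one given the columns to its right.

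Integrating out the intervals from left to right gives $E_Q\exp\Sigma_i(c_0)=1$. It follows that
$$E_Q\,e^{\Sigma_i-|c|}\le\sum_{c_0}e^{-|c_0|}E_Q\,e^{\Sigma_i(c_0)}\le1.$$
Now apply the inequality $E_PF\le D(P^{sm}\|Q^{sm})+\log E_Qe^F$ to the bounded variable $F=\Sigma_i-|c|$, and average over $\omega$. This proves (9).

*Conclusion.* The picks defining $W_I$ are independent of $J_I$ and of the event that $I$ is a leaf, and a cyclic shift preserves their law. Hence $E\sum_{\text{leaves}}\log J_I(W_I^{(t)})=EU$ for each $t$. By (8) and (9),
$$(s-1)\left(\alpha EU-\log(1/\theta)E\nu\right)\le E|c|+s\Delta.$$
Together with (5) and (6), this gives
$$EU\le(1+2\theta)\Delta+C_2E\nu,\qquad E|c|\le(1+\eta/2)\Delta+C_3E\nu.\tag{10}$$

Every twig was split, so one of its blocks $W_{I,\tau}$ has $J_I=K+1$. Its term in $\Sigma_2$ is thus at least
$$\alpha\log K-\log T-\log\Lambda_I\ge\tfrac12\log K-\log\Lambda_I.$$
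Using (6), (8), (9) and (10), we get
$$E(H+r)\le\frac{C_4(\Delta+E\nu)}{a\log T}.\tag{11}$$

Since $d\le2\log T$, inequalities (7) and (11) give $E\nu\le1+(4C_4/a)(\Delta+E\nu)$. For $a\ge8C_4$ it follows that
$$E\nu\le2+(8C_4/a)\Delta.$$
Substituting in (10) and (11) yields (2), once $a$ is large enough in terms of $\eta$.

With $a$ fixed, the last term of (4) is at most a constant times $mT^{-1/3}$. Taking $T$ to be a large enough multiple of $(m/\epsilon)^3$ gives (1) and the polynomial bounds. Theorem 1 is proved.

## 3 How short a description suffices for any given regression procedure?

The observations are independent copies of $(X,Y)$, where
$$Y=f(X)+\varepsilon,\qquad X\sim P_X,$$
and $\varepsilon$ is standard normal and independent of $X$. Write $P_f$ for their law and $\|\cdot\|$ for the $L_2(P_X)$ norm, so that $D(P_f\|P_g)=\|f-g\|^2/2$. We assume $|f|\le A$ with $A$ known. The design space is arbitrary. Yang (2007) takes $P_X$ as known for his entropy bound; we assume that it can be sampled, for which polynomially many unlabeled points suffice.

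A procedure $\delta$, possibly randomized, maps a sample $z$ to a function $\delta(z)$. We clip its output to $[-A,A]$, which does not increase its risk $R(f;n;\delta)=E\|\delta(Z^n)-f\|^2$. A *call* to $\delta$ computes $\delta(z)(x)$ for a given sample $z$ and point $x$. Arithmetic operations and random draws have unit cost.

A *compression scheme* for samples of size $N$ has four parts:

- a random table, independent of the data;
- a prefix-free set of strings $c$, each naming the positions of $r(c)$ observations to be retained;
- a decoder, which computes a function $g_c$ bounded by $A$ from the table, the string and the retained observations;
- a possibly randomized encoder, which chooses $c$ from the table and the data.

The estimator is $\widetilde f=g_c$, and its *size* is
$$L=|c|+r(c)\log(eN).$$
The table plays the role of a dictionary fixed before the data are seen. Retained observations are charged as is usual in sample compression. Corollary 2 below removes both the retained observations and the randomness of the table for procedures of logarithmic precision.

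One might try to avoid Theorem 1 by fitting $\delta$ once and applying channel simulation to the fitted distribution. The procedure need not work on such data.

EXAMPLE 1: Let $f\equiv1$ and $\rho_n=n^{-\gamma/2}$ with $0<\gamma<1$. Let $\delta$ return the constant $1+\rho_n$ if $\bar Y\le1+\rho_n/2$, and zero otherwise. Its risk at $f$ is $O(n^{-\gamma})$. On data simulated from its usual output $1+\rho_n$, it returns zero with probability tending to one.

THEOREM 2: *There are an absolute constant $\kappa$ and a constant $C$ depending only on $A$ with the following property. Let $N\ge\kappa$, and let $n=2^k$ be the largest power of two with $\kappa n\le N$. For every procedure $\delta$ there is a compression scheme for samples of size $N$ such that, for every $f$ with $|f|\le A$,*
$$E\|\widetilde f-f\|^2\le6R(f;n;\delta)+\frac1N,\tag{12}$$
$$EL\le12\sum_{j=0}^{k-1}2^jR(f;2^j;\delta)+C\log N.\tag{13}$$
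*The table size, and the encoder's numbers of operations and calls to $\delta$, are at most $CN^C$. The decoder fits $\delta$ to one sample of each size $1,2,4,\dots,n$.*

REMARKS:

1. The scheme uses no knowledge of the learning curve. Its size adapts to each $f$.

2. If $R(f;i;\delta)\le b_i^2$ for a nonincreasing sequence, then $EL\le24\sum_{i\le n}b_i^2+C\log N$. This sum is the quantity in Yang's entropy bound. The rate $n^{-\gamma}$ with $0<\gamma<1$ gives risk $O(N^{-\gamma})$ and size $O(N^{1-\gamma})$. The rate $1/n$ gives risk $O(1/N)$ and size $O(\log N)$.

3. The proof needs only that $P_g$ can be simulated from $g$ and that $D(P_f\|P_g)\le C\|f-g\|^2$. With other constants it covers, for example, binary responses whose success probabilities are bounded away from zero and one.

4. The degree of the polynomial is large, and we make no claim that the encoder is practical.

PROOF: Take $s$ from Theorem 1 with $\eta=1/2$. Set $\kappa=2(s+1)$ and $\epsilon=1/(16(1+A^2)N)$. Starting from $g_{-1}=0$, we construct $g_0,\dots,g_k$ and output $\widetilde f=g_k$. Stage $j$ has $m=2^j$ and uses $(s+1)m$ new observations, so at most $N$ are used in all.

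At stage $j$, apply $\delta$ to $m$ of the new observations to obtain a pilot estimator $\widehat f_j$. The other $sm$ observations form the array of Theorem 1, with $P=P_f$.

Take $Q=P_{g_{j-1}}$. The table for this stage stores independent pairs $(X',\varepsilon')$ from $P_X\otimes N(0,1)$. Both parties know $g_{j-1}$, so both can turn these pairs into draws $(X',g_{j-1}(X')+\varepsilon')$ from $Q$. If $\delta$ is randomized, the table also fixes the random input used when fitting synthetic samples at this stage. The pilot uses independent private randomness.

The encoder draws new design points $x_1,\dots,x_{n'}$ and uses the score
$$h(z)=\frac1{4A^2n'}\sum_{l=1}^{n'}\left(\delta(z)(x_l)-\widehat f_j(x_l)\right)^2.$$
Conditionally on $h$ and the earlier stages, Theorem 1 produces a code $c_j$ and a synthetic sample $\widetilde Z$. Put $g_j=\delta(\widetilde Z)$. The final string is the concatenation of $c_0,\dots,c_k$. The decoder needs neither the pilots nor the scores.

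Given the earlier stages, the table and the data, $\widetilde Z$ lies in a set of at most $((j+1)K+s)^m$ samples, and this set does not depend on $x_1,\dots,x_{n'}$. By Hoeffding's lemma, some $n'$ polynomial in $N$ makes the expected maximum over this set of
$$\left|h(z)-\frac{\|\delta(z)-\widehat f_j\|^2}{4A^2}\right|$$
at most $\epsilon$.

Let $\widehat f_j'$ be an independent copy of $\widehat f_j$. Then
$$4A^2E\int h\,dP_f^m=E\|\widehat f_j'-\widehat f_j\|^2\le2R(f;2^j;\delta).$$
Thus (1) implies
$$E\|g_j-\widehat f_j\|^2\le2R(f;2^j;\delta)+8A^2\epsilon.\tag{14}$$
Since $\|g_j-f\|^2\le2\|g_j-\widehat f_j\|^2+2\|\widehat f_j-f\|^2$, we obtain
$$E\|g_j-f\|^2\le6R(f;2^j;\delta)+1/N.\tag{15}$$
The case $j=k$ is (12).

Since $2m/\epsilon\ge eN$, inequality (2) bounds the conditional mean of the contribution of stage $j$ to $L$ by
$$2mD(P_f\|P_{g_{j-1}})+C=2^j\|g_{j-1}-f\|^2+C.$$
Take expectations, use (15) for $j\ge1$ and $\|f\|\le A$ for $j=0$, and sum over $j$. This gives (13), and Theorem 2 is proved.

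## 4 Implications for learning by compression

For a compression scheme, define the excess residual sum of squares
$$\mathcal E=\sum_{i=1}^N\left[(Y_i-\widetilde f(X_i))^2-(Y_i-f(X_i))^2\right].$$
Let $M(\epsilon;\mathcal F)$ be the logarithm of the largest number of functions in $\mathcal F$ that are pairwise more than $\epsilon$ apart. The next lemma follows from standard arguments (compare Barron (1991) and Littlestone and Warmuth (1986)). We prove it in the form needed here.

LEMMA 1: *Every compression scheme has the following properties.*

*(a) If $|f|\le A$ and $R=E\|\widetilde f-f\|^2$, then*
$$|E\mathcal E-NR|\le NR/2+(4+32A^2)EL.$$

*(b) If $\mathcal F$ is bounded by $A$, and the scheme has risk at most $\epsilon^2/16$ and expected size at most $\bar L$ throughout $\mathcal F$, then*
$$M(\epsilon;\mathcal F)\le(8+4A^2)\bar L+2\log2.$$

PROOF: (a) Let $t=1/(4+32A^2)$. Fix a string $c$, put $u=g_c-f$, and let $D_i=u(X_i)^2-2\varepsilon_iu(X_i)$. Condition on the table and the retained observations. For any other observation, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
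$$Ee^{\pm tD_i}=Ee^{(\pm t+2t^2)u(X_i)^2}\le\exp\{(\pm t+t/2)\|u\|^2\}.$$
For a retained observation, $|D_i-\|u\|^2|\le4A^2+4A|\varepsilon_i|$, and unconditionally $E\exp\{t(4A^2+4A|\varepsilon_i|)\}\le e$. Hence, for either sign,
$$E\exp\Big\{\pm t\sum_i(D_i-\|u\|^2)-\frac t2N\|u\|^2-L(c)\Big\}\le e^{-|c|}.$$
Sum over $c$, keep only the term chosen by the encoder, and apply Jensen's inequality.

(b) Let $f_1,\dots,f_G\in\mathcal F$ be more than $\epsilon$ apart, and let $B_1,\dots,B_G$ be the disjoint closed balls of radius $\epsilon/2$ around them. By Markov's inequality, for each $l$,
$$\frac12\le\sum_{c:\,L(c)\le4\bar L}\Pr\nolimits_{f_l}(g_c\in B_l).$$
The sum has at most $e^{4\bar L}$ terms. Each $g_c$ in it depends on at most $4\bar L$ observations, whose likelihood ratio against $f=0$ has second moment at most $e^{4A^2\bar L}$. By the Cauchy-Schwarz inequality,
$$\Pr\nolimits_{f_l}(g_c\in B_l)\le e^{2A^2\bar L}\Pr\nolimits_0(g_c\in B_l)^{1/2}.$$
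Averaging over $l$ gives $1/2\le e^{(4+2A^2)\bar L}G^{-1/2}$. Lemma 1 is proved.

Theorem 2 and part (b) recover the orders of Yang's entropy bounds for bounded functions and polynomial rates. Part (b) also shows that the size in Theorem 2 is optimal. A class with entropy of order $\epsilon^{-2(1-\gamma)/\gamma}$, such as a Hölder ball with minimax rate $N^{-\gamma}$, requires size of order $N^{1-\gamma}$ at that rate, however much computation is allowed.

COROLLARY 1: *Let $\mathcal F$ be any class bounded by $A$, and let $0<\gamma<1$. The following are equivalent.*

*(i) Some polynomial-time procedure has risk $O(N^{-\gamma})$ uniformly on $\mathcal F$.*

*(ii) There are compression schemes, with table, encoder and decoder computable in polynomial time, such that $EL\le CN^{1-\gamma}$ and $E\mathcal E\le CN^{1-\gamma}$ for some $C$, all $N$ and all $f\in\mathcal F$.*

PROOF: Given (i), Theorem 2 bounds the size and the risk, and Lemma 1(a) then bounds $E\mathcal E$. Given (ii), Lemma 1(a) yields $NR\le2E\mathcal E+(8+64A^2)EL$, which is (i).

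Thus any such rate that can be attained efficiently can be attained by an efficient estimator whose training error and size alone establish that rate.

COROLLARY 2: *Suppose that, at sample sizes up to $n$, the procedure $\delta$ reads each training observation only through a fixed quantization with $\ell=O(\log N)$ bits. Then the scheme in Theorem 2 can be taken to have a deterministic table of polynomial size and no retained observations. In (12), the term $1/N$ becomes $3/N$, and the bound (13) is multiplied by a constant.*

PROOF: Append the $\ell$ bits of each retained observation to the string. This changes the size by at most a constant factor.

To fix the table we use the argument of Newman (1991). The encoder sees one of at most $2^{N\ell}$ quantized data sets. Consider the conditional means of $L$ and of $\|g_k-\widehat f_k\|^2$ given the data and the table. Both are bounded by a polynomial in $N$. By Hoeffding's inequality and a union bound, there is a list of polynomially many tables over which both averages are within $1/N$ of their expectations over a random table, for every data set.

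Let the encoder pick a table from this list uniformly at random and send its index, at a cost of $O(\log N)$. The right side of (14) grows by at most $1/N$, and the claims follow.

For a polynomial-time procedure of this kind, Markov's inequality now gives a single polynomial-size decoder with $O(N^{1-\gamma})$ latent bits that approximates, to squared error $O(N^{-\gamma})$, every $f$ with $|f|\le A$ and $R(f;i;\delta)\le Ci^{-\gamma}$ for all $i$. Networks generated from a low-dimensional latent vector are studied from the viewpoint of approximation theory by Zhang (2026). We do not know whether retained observations can always be avoided in polynomial time when each observation has many more than $\log N$ bits.

## 5 Sparse approximation and the size of the dictionary

Our scheme selects a few blocks from a table of polynomial size and passes them through $\delta$. One could ask for a linear decoder instead, so that the estimator is a sparse combination of dictionary functions. Yang (2007) obtains this with a dictionary of size $\exp(O(n^{1-\gamma}))$ for each class learned at rate $n^{-\gamma}$. The order of that exponent cannot be reduced, even for a polynomial-time procedure and with no limit on the number of terms used.

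THEOREM 3: *For every $0<\gamma<1$ there are a design distribution, a class $\mathcal F$ of $\{-1,1\}$-valued functions, and positive constants $C$ and $C'$ such that the following hold.*

*(a) A polynomial-time procedure has risk at most $Cn^{-\gamma}$ on $\mathcal F$ for all $n$.*

*(b) Every estimator with values in the span of $G$ functions, chosen without using the responses, has maximal risk over $\mathcal F$ at least $C'(\log2G)^{-\gamma/(1-\gamma)}$.*

REMARKS:

1. Matching the rate in (a) requires $\log G$ to be at least of order $n^{1-\gamma}$. Polynomial dictionaries, including kernel expansions at the design points, give only logarithmic rates on $\mathcal F$. Theorem 2 gives the full rate with a polynomial table.

2. The class is a variant of the staircase functions of Abbe et al. (2021). The orthogonality argument for (b) is classical; see Barron (1993).

PROOF: Let $\rho=\gamma/(1-\gamma)$ and $H_k=k\log(k+1)$. Let $X$ consist of a positive integer $\tau$ and independent uniform signs $S_{i,l}$, for $i\ge1$ and $0\le l\le i$, where
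$$\Pr(\tau=k)=p_k=\frac{c_0}{kH_k^\rho}$$
and $c_0$ is the normalizing constant. Then $\Pr(\tau\ge k)$ lies between two positive multiples of $H_k^{-\rho}$. The upper bound follows by summing $j^{-1-\rho}$ over $j\ge k$, and the lower bound by keeping the terms $k\le j<2k$. The class consists of the functions
$$f_\theta(X)=\prod_{i=1}^{\tau}S_{i,\theta_i},\qquad\theta_i\in\{0,\dots,i\}.$$

(a) Put $t_k=c_0n/(6H_k^{1+\rho})$, so that $\Pr(\tau\ge k)\le C(t_k/n)^\gamma$. Let $k^*$ be the largest $k$ with $t_k\ge3$, or zero if there is none. For $k=1,\dots,k^*$ in turn, choose $\widehat\theta_k=l$ to maximize the sum of
$$Y\,S_{k,l}\prod_{i<k}S_{i,\widehat\theta_i}$$
over the observations with $\tau=k$. Output $f_{\widehat\theta}$ on $\{\tau\le k^*\}$ and zero elsewhere. This takes polynomial time.

A first error at level $k$ requires a wrong $l$ to score at least as well as $\theta_k$ when the true earlier indices are used. Let $B$ be one observation's contribution to the score of $l$ minus the score of $\theta_k$. Then
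$$Ee^{B/2}=1-\tfrac12p_k(1-e^{-1/2})\le e^{-p_k/6}.$$
The probability of a first error at level $k\le k^*$ is therefore at most
$$ke^{-np_k/6}=k(k+1)^{-t_k}\le(k+1)^{-2}2^{3-t_k}.$$
On that event the loss is at most $4\Pr(\tau\ge k)$. If there is no error, the loss is $\Pr(\tau>k^*)\le C(3/n)^\gamma$. Since $t^\gamma2^{-t}$ is bounded, summing over $k$ proves (a).

(b) Take the smallest $k\ge1$ with $(k+1)!\ge2G$. Then $H_k\le4\log2G$. Consider the $(k+1)!$ functions $f_\theta$ with $\theta_i=0$ for $i>k$. Their restrictions to $\{\tau\ge k\}$ are orthogonal, each with squared norm $\Pr(\tau\ge k)$. By Bessel's inequality, their average squared distance from any space of dimension at most $G$ is at least
$$\left(1-\frac G{(k+1)!}\right)\Pr(\tau\ge k)\ge C'(\log2G)^{-\rho}.$$
The law of the dictionary does not depend on $\theta$, so this also bounds the average risk from below. Theorem 3 is proved.
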